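\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\allowdisplaybreaks

\begin{document}

\title{\bf A Sharp Univariate Reduction and Optimal Link Tests for Ultra-High Dimensional Sparse Single-Index Regressions with Gaussian Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines in what sense a sparse single-index regression with Gaussian predictors can be checked as if its predictor were univariate. The index has at most $s$ nonzero coefficients out of $p$, where $s\to\infty$, $\log s=o(\log p)$ and $s\log p=o(n)$, and the response is correlated with the index. For standard Gaussian predictors, under moment and compactness conditions, we show that every bounded-loss inference problem about the response law reduces to the same problem in a univariate errors-in-variables regression. The error variance is unknown and at most $2s\log p/(nI)$, where $I$ is the Fisher information for the index. The reduction holds in total variation and in both directions, up to factors $1\pm\epsilon$ in this bound and a vanishing fraction of the sample. With a larger constant, it needs no data splitting. We then derive the minimax rate for testing the link of a generalized linear model against links of smoothness $\nu>1$, when $s\log p\le n^{1-c}$. The rate also holds for an unknown, well-conditioned predictor covariance. For the linear, log and probit links it is the univariate rate plus $(s\log p/n)^{\nu/2}$, the latter reduced by an explicit logarithm. Every other regular link, including the logit, has the additional term $s\log p/n$. For binary responses and standard Gaussian predictors, we find the exact constant when this term dominates.
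\end{abstract}

\section{Introduction}

Projection is the standard remedy for the curse of dimensionality in model checking. One estimates a direction, projects the predictors on it, and applies a univariate test. The hope is that the test then behaves as if there had been a single predictor from the start. In this paper, we determine how far this hope is justified when the dimension $p$ far exceeds the sample size $n$. Consider the single-index model
\begin{equation}\label{model}
X\sim N(0,I_p),\qquad Y\,|\,X\sim f(\cdot\,|\,\alpha^{\top}X),
\end{equation}
where $\alpha$ is an unknown unit vector with at most $s$ nonzero entries and $f$ is an unknown conditional density. Our leading problem is to test whether $E(Y|X)$ follows a generalized linear model (GLM) with a given inverse link $\mu$.

For fixed $p$, this is the goodness-of-link problem of \cite{pregibon1980}. Omnibus tests that use one-dimensional projections were developed by \cite{stute2002}, \cite{lavergne2008} and \cite{guo2016}, among others. With one predictor, the smallest $L^2$ distance at which alternatives of smoothness $\nu$ can be detected is of order $n^{-2\nu/(4\nu+1)}$ \citep{guerre2002,ingster2003}.

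For $p>n$, \cite{shah2018} and \cite{jankova2020} proposed residual prediction tests. The size guarantee in the latter paper requires $s\log p=o(\sqrt n)$. Our starting point is the work of \cite{tan2024}; see also \cite{tan2026}. For a given projection and a bandwidth $h$, their kernel test detects local alternatives of size $n^{-1/2}h^{-1/4}$, whatever the value of $p$. These papers allow more general designs and alternatives than (\ref{model}), but three questions remain open even for (\ref{model}).

First, the projection has to be estimated, and the cost of doing so is unknown. It can be large: in Table~5 of \cite{tan2024}, the power against an oscillating link falls from $0.883$ at $p=50$ to $0.160$ at $p=1200$. Second, their conditions imply $s^6\log^5p=o(n)$ and $n^{-1/2}h^{-1/4}\gg(s\log p/n)^{1/2}$. The theory therefore does not reach departures smaller than the estimation error. Third, their procedure splits the data, and they ask whether this can be avoided.

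We answer these questions for (\ref{model}) by identifying the univariate problem that it resembles. Suppose that $s\to\infty$, $\log s=o(\log p)$ and $s\log p=o(n)$, that $Y$ is correlated with the index, and that the score of $f$ satisfies moment and compactness conditions. Let $I(f)$ be the Fisher information for the index. Then, for inference about $f$, the model behaves like a univariate regression whose predictor is observed with a Gaussian error of unknown variance between $0$ and
\begin{equation}\label{taun}
\tau_n(f)=\frac{2s\log p}{n\,I(f)}.
\end{equation}
In one direction, an explicit randomized statistic is close in total variation to $n-o(n)$ observations from that regression, with error variance at most $(1+\epsilon)\tau_n(f)$. In the other, any error variance up to $(1-\epsilon)\tau_n(f)$ can be hidden in the index so that no procedure notices it. If a larger constant is accepted, the statistic uses all $n$ observations both to estimate the direction and to test.

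This reduction yields optimal link tests. Put $\delta_n=s\log p/n$, and suppose that $\nu>1$ and $\delta_n\le n^{-c}$. With the error distribution left unspecified, the minimax separation rate is
\begin{equation}\label{rate-intro}
n^{-\frac{2\nu}{4\nu+1}}
+\Big\{\frac{\delta_n}{\log(e+\delta_n n^{4/(4\nu+1)})}\Big\}^{\nu/2}
+\begin{cases}0&\text{for the linear, log and probit links},\\ \delta_n&\text{for every other regular link},\end{cases}
\end{equation}
where links are identified up to affine changes. Thus a link can be checked well below the estimation error $\delta_n^{1/2}$, and a probit model can be polynomially easier to check than a logistic one. For binary responses, we obtain the exact constant when the last term dominates.

The closest earlier work concerns the regime $p\asymp n$. \cite{bellec2022} described the empirical distribution of corrected fitted values. \cite{sawaya2024} treated such values as error-contaminated indices and estimated the link by deconvolution, so the errors-in-variables viewpoint appears there. Their consistency theorem assumes that the errors are jointly independent normal variables. In the sparse regime, we prove an approximation for the joint law of the whole sample, together with a converse that has the same constant. The constant $2s\log p$ is familiar from sparse estimation \citep{donoho1992} and detection \citep{ingster2010,arias2011}. \cite{lin2018} studied the detection of a sparse index, which is a different problem from checking its link. The term $s\log p/n$ also limits inference on one regression coefficient \citep{cai2017}.

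The paper is organized as follows. Section~2 constructs the corrected projection. Section~3 states the reduction, defines the test and gives the power analysis. Section~4 treats an unknown covariance matrix. Section~5 concludes. All proofs are in the Supplementary Material at the end.

\section{Projection-based statistics}

We first fix notation. For vectors, $\|\cdot\|_2$ is the Euclidean norm and $\|\cdot\|_0$ counts nonzero entries. Let $\mathcal S_s=\{\alpha\in\R^p:\|\alpha\|_2=1,\|\alpha\|_0\le s\}$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. For functions on $\R$, $\|\cdot\|$ and $\dist$ refer to $L^2(\varphi)$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

Let $dy$ be a locally finite measure on $\R$ whose support $\mathcal Y$ has at least two points. A \emph{response law} is a conditional density $f(y|t)$ with respect to $dy$ that, for almost every $y$, is positive and continuously differentiable in $t$. With $T\sim N(0,1)$ and $Y|T\sim f(\cdot|T)$, define
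$$g_f(t)=E(Y|T=t),\qquad \ell_f(t,y)=\partial_t\log f(y|t),\qquad I(f)=E\,\ell_f^2(T,Y).$$
We observe an i.i.d.\ sample $(X_i,Y_i)_{i=1}^n$ from the law $\PP_{f,\alpha}$ given by (\ref{model}).

The univariate model is as follows. Let $W$ and $U$ be independent standard normal variables, let $T=\sqrt{1-\tau}\,W+\sqrt\tau\,U$, and draw $Y$ from $f(\cdot|T)$. We denote the law of $(W,Y)$ by $Q_{f,\tau}$. The case $\tau=0$ is the oracle model in which the index is observed. Put
$$P_\tau u(w)=E\,u(\sqrt{1-\tau}\,w+\sqrt\tau\,U).$$
Under $Q_{f,\tau}$, the regression function is $P_\tau g_f$ and the conditional density is $f_\tau(y|\cdot)=P_\tau f(y|\cdot)$.

A \emph{weight function} is a measurable $\psi(t,y)$ such that $\psi$, $\psi'=\partial_t\psi$ and $\partial_t^2\psi$ are bounded. Our construction rests on the following form of Stein's identity.

\begin{lemma}\label{lem-stein}
Suppose that $I(f)<\infty$. Let $\psi$ be a weight function, $\alpha_0$ a unit vector and $V=\alpha_0^\top X$. Under $\PP_{f,\alpha}$,
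$$E\{\psi(V,Y)X-\psi'(V,Y)\alpha_0\}=\gamma\alpha,\qquad\text{where }\ \gamma=E\{\psi(V,Y)\ell_f(\alpha^\top X,Y)\}.$$
\end{lemma}

Given $m$ observations, $\psi$ and $\alpha_0$, set $w_i=\psi(\alpha_0^\top X_i,Y_i)$, $w=(w_1,\dots,w_m)^\top$ and
$$Z=\frac1{\|w\|_2}\sum_{i=1}^m\{w_iX_i-\psi'(\alpha_0^\top X_i,Y_i)\alpha_0\}.$$
Independently of the data and of each other, draw $N\sim N(0,1)$ and $D_1,\dots,D_p$ with density $\cos^2(\pi x/2)$ on $[-1,1]$. Let $M=(\log p)^{1/4}$ and $\kappa=(s\log p/m)^{1/4}$. Define
$$\hat z_j=\mathrm{soft}(Z_j+MD_j),\qquad \mathrm{soft}(x)=\mathrm{sign}(x)\big(|x|-\sqrt{2\log p}-M\big)_+,$$
and $\hat\alpha=\hat z/\|\hat z\|_2$. The \emph{corrected projection} is
\begin{equation}\label{What}
\hat W_i=\hat\alpha^\top X_i-\frac{\|\hat z\|_0}{\|\hat z\|_2}\,\frac{w_i}{\|w\|_2}+\kappa N\frac{w_i}{\sqrt m},\qquad i=1,\dots,m.
\end{equation}
If $w=0$ or $\hat z=0$, these quantities are defined arbitrarily. Computing them takes $O(mp)$ operations.

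We use two versions of the sample $(\hat W_i,Y_i)_{i=1}^m$.

The \emph{full-sample version} $\mathcal D_n^{\rm full}$ takes $m=n$ and $\psi_0(t,y)=\max\{-B_0,\min(y,B_0)\}$ for a constant $B_0$. Here $\alpha_0$ plays no role.

The \emph{efficient version} $\mathcal D_n^{\rm eff}$ sets aside two pilot samples of size $\lceil n\sqrt{\delta_n}\rceil$. The first gives $\alpha_0$, namely the estimator $\hat\alpha$ based on $\psi_0$. On the second, we select from a finite family $\Psi$ the weight function that maximizes the sample mean of
\begin{equation}\label{scorematch}
2V\psi(V,Y)-2\psi'(V,Y)-\psi^2(V,Y),\qquad V=\alpha_0^\top X.
\end{equation}
We then apply (\ref{What}) to the remaining $m_n=n-2\lceil n\sqrt{\delta_n}\rceil$ observations.

\begin{remark}
The second term of (\ref{What}) removes the overfitting caused by reusing the data. It is an Onsager correction, as in approximate message passing \citep{bayati2011,rangan2011}, and our proof uses the Gaussian conditioning argument of that literature. Criterion (\ref{scorematch}) is score matching \citep{hyvarinen2005}. Adding noise to mask a small data-dependent shift is an idea from differential privacy \citep{dwork2006}. Here the noise $MD_j$ is bounded and $1\ll M\ll\sqrt{\log p}$. It therefore masks the remaining dependence without changing the threshold to first order.
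\end{remark}

\section{Main results}

\subsection{Reduction to a univariate regression}

Let $\mathcal F$ be a class of response laws and $K$ a constant, neither depending on $n$. We need the following conditions.

\medskip
(A1) As $n\to\infty$, we have $s\to\infty$, $\log s=o(\log p)$ and $\delta_n=s\log p/n\to0$.

(A2) Every $f\in\mathcal F$ satisfies $EY^2\le K$, $E\ell_f^4(T,Y)\le K$ and $E(TY)\ge1/K$.

(A3) For each $\eta>0$, there is a finite family $\Psi$ of weight functions such that every $f\in\mathcal F$ satisfies $\min_{\psi\in\Psi}E\{\psi(T,Y)-\ell_f(T,Y)\}^2\le\eta$.
\medskip

The requirement $\log s=o(\log p)$ in (A1) is automatic when $p$ grows faster than every power of $n$. The last part of (A2) fixes the sign of the index and makes it estimable by linear methods. Condition (A2) implies $I(f)\ge1/(4K^3)$, so $\tau_n(f)\asymp\delta_n$. Condition (A3) is a compactness condition on the scores, and it is needed only for the sharp constant. Given (A2), it holds if the scores are bounded and equicontinuous on compact sets.

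We say that a statistic $\mathcal D$ is \emph{asymptotically univariate with size $m$ and error at most $\bar\tau(f)$} if
\begin{equation}\label{AU}
\sup_{f\in\mathcal F,\ \alpha\in\mathcal S_s}\ \inf_\pi\ \TV\Big(\mathrm{Law}_{f,\alpha}(\mathcal D),\ \int Q_{f,\tau}^{m}\,\pi(d\tau)\Big)\longrightarrow0,
\end{equation}
where $\pi$ ranges over the probability measures on $[0,\bar\tau(f)]$.

For the converse, let $\bar Q_{f,\tau}$ be the law of $(X,Y)$ when $(X^{(1)},Y)\sim Q_{f,\tau}$ and the other $p-1$ predictors are independent standard normal noise. Let $e_1,\dots,e_p$ be the coordinate vectors. For a set $S\subset\{2,\dots,p\}$ of size $s-1$, put
$$\alpha_{S,\tau}=\sqrt{1-\tau}\,e_1+\sqrt{\frac{\tau}{s-1}}\sum_{j\in S}e_j\in\mathcal S_s,$$
and let $\bar\PP_{f,\tau}$ be the average of $\PP^n_{f,\alpha_{S,\tau}}$ over all such $S$.

\begin{theorem}\label{th-main}
Suppose that (A1) and (A2) hold. Fix $\epsilon\in(0,1)$ and a sufficiently large $B_0=B_0(K)$.

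(1) The statistic $\mathcal D_n^{\rm full}$ is asymptotically univariate with size $n$ and error at most $9K^3\delta_n$.

(2) If (A3) also holds, then for a suitable finite family $\Psi$, the statistic $\mathcal D_n^{\rm eff}$ is asymptotically univariate with size $m_n=n-o(n)$ and error at most $(1+\epsilon)\tau_n(f)$.

(3) Conversely,
$$\sup_{f\in\mathcal F}\ \sup_{0\le\tau\le(1-\epsilon)\tau_n(f)}\TV\big(\bar\PP_{f,\tau},\ \bar Q_{f,\tau}^{\,n}\big)\longrightarrow0.$$
\end{theorem}

By part (1), any univariate test that is valid for all $\tau\le9K^3\delta_n$ can be applied to the same observations that produced the direction. Its size and power bounds carry over with no further analysis.

Parts (2) and (3) together describe minimax risks. Let $L_n(f,a)\in[0,1]$ be any loss for a decision $a$ about $f$. Let $R_n$ be the minimax risk of randomized procedures in model (\ref{model}), over $f\in\mathcal F$ and $\alpha\in\mathcal S_s$. Let $R_n^{\rm uni}(m,c)$ be the minimax risk based on $m$ observations from $Q_{f,\tau}$, over $f\in\mathcal F$ and unknown $\tau\le c\,\tau_n(f)$.

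\begin{corollary}\label{cor-risk}
Under (A1)--(A3), for every $\epsilon\in(0,1)$ and uniformly over all such losses,
$$R_n^{\rm uni}(n,1-\epsilon)-o(1)\ \le\ R_n\ \le\ R_n^{\rm uni}(m_n,1+\epsilon)+o(1).$$
\end{corollary}

\subsection{Projection-based link tests}

Fix $\nu>1$ and let $r=\lceil\nu\rceil-1$. The norm $\|u\|_{C^\nu(J)}$ is the largest of the suprema of $|u|,\dots,|u^{(r)}|$ on $J$ and the $(\nu-r)$-H\"older constant of $u^{(r)}$ on $J$. Define
$$\mathcal H(C)=\{u:\|u\|_{C^\nu[-x,x]}\le Ce^{Cx}\text{ for all }x\ge1\}.$$
For $\theta=(a,b)$, write $g_\theta(t)=\mu(a+bt)$. Let $\Theta$ be a compact subset of $\R\times(0,\infty)$.

\medskip
(A4) The class $\mathcal F=\mathcal F_\nu(K)$ consists of all response laws that satisfy the bounds in (A2), $g_f\in\mathcal H(K)$ and $E(Y^2|T=t)\le Ke^{K|t|}$.

(A5) The function $\mu$ is infinitely differentiable, $\mu'>0$, and $|\mu^{(j)}(t)|\le C_je^{C_j|t|}$ for all $j\ge0$. For some $\theta_0\in\Theta$ there is $f_0\in\mathcal F_\nu(K/2)$ with $g_{f_0}=g_{\theta_0}$, such that $f_0$ is positive and $f_0$, $\partial_tf_0$ are continuous on $\R\times\mathcal Y$.
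\medskip

Condition (A4) allows heteroscedastic errors of unknown form, since only the conditional mean is under test. Condition (A5) defines what we call a regular link, and asks that one null law lie strictly inside the class. For large $K$, it holds for Gaussian linear, logistic, probit and Poisson regression.

With $\mathcal M=\{g_\theta:\theta\in\R^2\}$, the hypotheses are
$$H_0:\ g_f=g_\theta\ \text{ for some }\theta\in\Theta,\qquad\qquad H_1(\rho):\ \dist(g_f,\mathcal M)\ge\rho.$$
Under both, $f\in\mathcal F_\nu(K)$ and $\alpha\in\mathcal S_s$ are otherwise arbitrary. Let $\mathcal R_n(\rho)$ be the infimum, over all tests, of the maximal type I error plus the maximal type II error. Tests may depend on $s$, $\nu$, $K$, $\mu$ and $\Theta$.

Our test applies a series version of the $U$-statistic of \cite{zheng1996} to the corrected projection. Let $h=n^{-2/(4\nu+1)}$ and $J_n=\lceil4\sqrt{\log n}\rceil$. For each integer $j$ with $-J_n\le j<J_n$, divide $[j,j+1)$ into $N_j=\lceil h^{-1}e^{-j^2/(8\nu)}\rceil$ equal cells. Let $\phi(w)$ be the vector formed by the $L^2(\varphi)$-orthonormal polynomials of degree at most $r$ on each cell, and put $\Pi u=\int u\,\phi\,\varphi$. For a set $\mathcal N$ of functions, define
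\begin{equation}\label{Tn}
\hat T_n=\inf_{G\in\mathcal N}\ \frac1{m(m-1)}\sum_{i\ne j}\{Y_i\phi(\hat W_i)-\Pi G\}^\top\{Y_j\phi(\hat W_j)-\Pi G\}.
\end{equation}
We reject when $\hat T_n>Bh^{2\nu}$, for a large constant $B$. Unless stated otherwise, we use $\mathcal D_n^{\rm full}$ and
\begin{equation}\label{Nset}
\mathcal N=\{P_\tau g_\theta:\theta\in\Theta,\ 0\le\tau\le C_0\delta_n\},\qquad C_0=9K^3.
\end{equation}
The minimization in (\ref{Tn}) is over three scalars.

\subsection{Power analysis}

Call $\mu$ \emph{stable} if $\mu(t)=c_1+c_2\mu_0(c_3+c_4t)$, where $\mu_0(t)$ is $t$, $e^t$ or $\Phi(t)$. It is well known that these families keep their form under Gaussian measurement error \citep{carroll2006}. Put
$$\Lambda=e+\frac{\delta_n}{h^2},\qquad \rho_n^\circ=\Big(\frac{h^2\Lambda}{\log\Lambda}\Big)^{\nu/2},\qquad
\rho_n=\begin{cases}\rho_n^\circ&\text{if $\mu$ is stable},\\ \rho_n^\circ+\delta_n&\text{otherwise}.\end{cases}$$
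Then $\rho_n$ has the order displayed in (\ref{rate-intro}).

\begin{theorem}\label{th-rate}
Suppose that (A1), (A4) and (A5) hold, and that $\delta_n\le n^{-c_0}$ for some $c_0>0$. Then
$$\lim_{A\to\infty}\limsup_{n\to\infty}\mathcal R_n(A\rho_n)=0\qquad\text{and}\qquad\lim_{A\to0}\liminf_{n\to\infty}\mathcal R_n(A\rho_n)=1.$$
The rate is attained by the test (\ref{Tn}), which does not split the data.
\end{theorem}

\begin{corollary}\label{cor-uni}
Under the conditions of Theorem~\ref{th-rate}, the univariate rate $n^{-2\nu/(4\nu+1)}$ is attainable if and only if
$$s\log p=O\big(n^{(4\nu-3)/(4\nu+1)}\big)\ \text{ for stable }\mu,\qquad
s\log p=O\big(n^{\min(4\nu-3,\,2\nu+1)/(4\nu+1)}\big)\ \text{ otherwise}.$$
\end{corollary}

As $\nu$ grows, the first exponent tends to $1$ and the second to $1/2$. For example, take $\nu=4$ and $s\log p=n^{3/4}$. The estimation error $\delta_n^{1/2}$ is then $n^{-1/8}$. A logistic link can be checked at the rate $n^{-1/4}$ and no faster, whereas a probit link can be checked at the univariate rate $n^{-8/17}$.

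\begin{remark}
The two high-dimensional terms have different causes. The operator $P_\tau$ damps an oscillation of frequency $\omega$ by the factor $e^{-\tau\omega^2/2}$. Frequencies well above $\delta_n^{-1/2}$ are therefore lost, which gives the second term of (\ref{rate-intro}). This agrees qualitatively with the loss of power that \cite{tan2024} report for their oscillating alternative. The third term arises because $P_\tau g_\theta$ is at distance of order $\tau$ from $\mathcal M$ unless $\mu$ is stable. A correct model with many undetectable coefficients then looks like a model with a wrong link.
\end{remark}

The sharp constant in Theorem~\ref{th-main} carries over to testing. For a binary response, let $f_\theta$ be the Bernoulli law with mean $g_\theta$. Define
$$\Delta(\theta)=\dist\big(g_\theta'',\ \mathrm{span}\{g_\theta',\,t\,g_\theta'\}\big),\qquad
\rho_n^*=\frac{s\log p}{n}\ \sup_{\theta\in\Theta}\frac{\Delta(\theta)}{I(f_\theta)}.$$

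\begin{theorem}\label{th-sharp}
Let $\mathcal Y=\{0,1\}$ and let $\mu$ be a link that is not stable, such as the logistic. Suppose that (A1), (A4) and (A5) hold and that $f_\theta\in\mathcal F_\nu(K/2)$ for all $\theta\in\Theta$. If $\nu\ge2$ and $\delta_n/h^\nu\to\infty$, then for every $\epsilon\in(0,1)$,
$$\mathcal R_n\{(1+\epsilon)\rho_n^*\}\longrightarrow0\qquad\text{and}\qquad\mathcal R_n\{(1-\epsilon)\rho_n^*\}\longrightarrow1.$$
\end{theorem}

\section{Test statistics for an unknown covariance matrix}

In applications the predictors are correlated. Suppose now that $X\sim N(0,\Sigma)$, where $\Sigma$ is unknown with eigenvalues in $[1/K,K]$. The index satisfies $\|\alpha\|_0\le s$ and $\alpha^\top\Sigma\alpha=1$. Neither $\Sigma$ nor its inverse is assumed to be sparse.

Here we do split the data. On $\lfloor n/3\rfloor$ observations, compute the linear Lasso estimator $\hat\beta$, which estimates the direction in spite of the nonlinear link \citep{plan2016}. On another $\lfloor n/3\rfloor$ observations, compute the mean $\hat v$ of $(\hat\beta^\top X_i)^2$. On $m=\lfloor\iota n\rfloor$ of the remaining observations, for a small constant $\iota$, apply (\ref{Tn}) with $\hat W_i=\hat\beta^\top X_i/\sqrt{\hat v}$ and a larger constant $C_0$ in (\ref{Nset}).

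\begin{theorem}\label{th-sigma}
Under the conditions of Theorem~\ref{th-rate}, both limits in that theorem remain valid when the errors in $\mathcal R_n$ are also maximized over all such $\Sigma$.
\end{theorem}

\section{Conclusion}

For sparse single-index models with standard Gaussian predictors, the effect of the dimension on inference about the response law is a Gaussian measurement error of variance up to $2s\log p/\{nI(f)\}$. This identifies when a link test can perform as in one dimension and what it must lose otherwise. It also shows that optimal rates do not require data splitting.

The results have clear limits. The reduction holds up to factors $1\pm\epsilon$ and $o(n)$ observations, so it is not a statement that a Le Cam distance vanishes. The sharp constants and the full-sample procedure are proved for $\Sigma=I_p$ only. That procedure uses auxiliary randomization and a bound on $s$, and we have not studied its finite-sample behavior. Non-Gaussian designs and departures along a second index are not covered.

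\appendix
\setcounter{section}{18}
\section{Supplementary Material: proofs}

We call the $L^2$ distance between root densities the Hellinger distance. It dominates total variation, and its square is subadditive over products.

\subsection{Proof of Lemma~\ref{lem-stein} and two consequences}

Let $\varphi_p$ be the density of $X$. For almost every $y$, the function $x\mapsto\psi(\alpha_0^\top x,y)f(y|\alpha^\top x)\varphi_p(x)$ is continuously differentiable and integrable, with an integrable gradient. The gradient therefore integrates to zero. Integrating over $y$ gives $E(\psi'\alpha_0+\psi\ell_f\alpha-\psi X)=0$. \qed

\medskip
Taking $\alpha_0=\alpha$ gives $E(T\psi-\psi')=E(\psi\ell_f)$, with all functions evaluated at $(T,Y)$. Hence
\begin{equation}\label{J}
J_f(\psi):=E(2T\psi-2\psi'-\psi^2)=I(f)-E(\psi-\ell_f)^2.
\end{equation}
Under (A2), H\"older's inequality gives $E|TY|1\{|Y|>B_0\}\le3^{1/4}K^{1/2}(K/B_0^2)^{1/4}$. For large $B_0$ we therefore have
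\begin{equation}\label{psi0}
E(\psi_0\ell_f)=E(T\psi_0)\ge\frac1{2K},\qquad E\psi_0^2\le K,\qquad I(f)\ge\frac1{4K^3}.
\end{equation}
The last bound follows from the first two by the Cauchy--Schwarz inequality.

\subsection{Proof of Theorem~\ref{th-main}, parts (1) and (2)}

\begin{lemma}\label{lem-forward}
Let $p\to\infty$ and $s\log p/m\to0$. Fix $\epsilon,c>0$ and a weight function $\psi$. Let $\gamma$ be as in Lemma~\ref{lem-stein} and $\sigma^2=E\psi^2(\alpha_0^\top X,Y)$. The following holds uniformly over $f$ satisfying (A2), $\alpha\in\mathcal S_s$ and nonrandom unit vectors $\alpha_0$ with $\gamma\ge c$. We have $\|\hat\alpha-\alpha\|_2=o_p(1)$, and the law of $(\hat W_i,Y_i)_{i=1}^m$ is within $o(1)$ in total variation of a mixture of the laws $Q_{f,\tau}^m$ with
$$\tau\le(1+\epsilon)\frac{2\sigma^2s\log p}{m\gamma^2}.$$
\end{lemma}

\begin{proof}
All stochastic orders below are uniform in the stated sense. Put $\vartheta=\sqrt m\,\gamma/\sigma$. Since $c\le\gamma\le\sigma K^{1/4}$ and $\psi$ is bounded, we have $\sigma\asymp1$ and $\vartheta\asymp\sqrt m$.

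\emph{Step 1: an independent copy of the design.}
Let $H$ be the orthogonal projection on the span of $\alpha$ and $\alpha_0$, and let $\bX$ be the $m\times p$ design matrix. Let $\mathcal G$ be the $\sigma$-field generated by $\bX H$ and the responses. Then $u=w/\|w\|_2$ is $\mathcal G$-measurable (take any fixed unit vector if $w=0$). The matrix $\bX^\perp=\bX(I-H)$ is independent of $\mathcal G$.

Given $\mathcal G$, the vector $\xi^\perp=(\bX^\perp)^\top u$ is $N(0,I-H)$ and is independent of $(I-uu^\top)\bX^\perp$. Draw $\xi'\sim N(0,I-H)$ and $\xi^H\sim N(0,H)$ independently of everything else, and put
$$\xi=\xi^\perp+\xi^H\sim N(0,I_p),\qquad \bX'=\bX+u(\xi'-\xi^\perp)^\top.$$
Then $\bX'H=\bX H$ and $\bX'(I-H)=(I-uu^\top)\bX^\perp+u\xi'^\top$. Given $\mathcal G$, the latter matrix has the law of $\bX^\perp$ and is independent of $\xi$. Therefore $(X_i',Y_i)_{i=1}^m$ has law $\PP_{f,\alpha}^m$ and is independent of $(\xi,D,N)$. Moreover $w_i=\psi(\alpha_0^\top X_i',Y_i)$.

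\emph{Step 2: decoupling the estimator.}
We have $(I-H)Z=\xi^\perp$. By Lemma~\ref{lem-stein}, $\|w\|_2HZ$ is a sum of $m$ i.i.d.\ vectors with mean $\gamma\alpha$. Their norms have bounded second moments, because $H$ has rank at most two. Also $\|w\|_2^2=m\sigma^2+O_p(\sqrt m)$. Hence
$$Z=\vartheta\alpha+\xi+R,\qquad \|R\|_2=O_p(1),$$
where $R$ does not involve $D$.

The root density $\prod_j\cos(\pi x_j/2)1\{|x_j|\le1\}$ of $D$ has derivative in a direction $v$ of $L^2$ norm $\pi\|v\|_2/2$. So the laws of $D$ and $D+v$ are within $\pi\|v\|_2/2$ in total variation. Condition on all variables other than $D$. Replacing $Z+MD$ by $\vartheta\alpha+\xi+MD$ then changes its joint law with those variables by at most $E\min\{1,\pi\|R\|_2/(2M)\}=o(1)$. We may therefore assume from now on that
$$\hat z_j=\mathrm{soft}(\vartheta\alpha_j+\xi_j+MD_j).$$
In particular, $\hat\alpha$ is now independent of $(X_i',Y_i)_{i=1}^m$, and also independent of $\xi'$.

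\emph{Step 3: accuracy.}
Put $b=\hat z-\vartheta\alpha$. If $\alpha_j\ne0$, then $|b_j|\le\sqrt{2\log p}+2M+|\xi_j|$. If $\alpha_j=0$, then $|b_j|\le(|\xi_j|-\sqrt{2\log p})_+$, so $Eb_j^2+\PP(b_j\ne0)\le C/p$. It follows that
\begin{equation}\label{acc}
\|b\|_2^2\le\{1+o_p(1)\}\,2s\log p,\qquad E\|b\|_2^2+E\|\hat z\|_0\le Cs\log p.
\end{equation}
Hence $\|\hat z\|_2=\vartheta\{1+o_p(1)\}$ and $\|\hat\alpha-\alpha\|_2=o_p(1)$. The distance from $\alpha$ to the line through $\hat z$ is at most $\|b\|_2/\vartheta$. Thus
\begin{equation}\label{tauhat}
\hat\tau:=1-(\hat\alpha^\top\alpha)^2\le\{1+o_p(1)\}\frac{2s\log p}{\vartheta^2}.
\end{equation}

\emph{Step 4: the correction.}
By the definition of $\bX'$,
$$\hat W_i=\hat\alpha^\top X_i'+(\kappa N+\Xi)\frac{w_i}{\sqrt m},\qquad
\Xi=\frac{\sqrt m}{\|w\|_2}\Big\{\frac{\hat z^\top\xi^\perp-\|\hat z\|_0}{\|\hat z\|_2}-\hat\alpha^\top\xi'\Big\}.$$
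Since $\alpha^\top\xi^\perp=0$,
$$\hat z^\top\xi^\perp-\|\hat z\|_0=\sum_{j=1}^p\big(\xi_jb_j-1\{\hat z_j\ne0\}\big)-b^\top\xi^H.$$
Given $D_j$, the variable $b_j$ is a Lipschitz function of $\xi_j$ with derivative $1\{\hat z_j\neq0\}$ almost everywhere. For Lipschitz $F$, the variable $\xi_jF(\xi_j)-F'(\xi_j)$ has mean zero and variance $EF^2+EF'^2$. This is the second-order Stein formula \citep{bellec2021}. The summands are independent, so by (\ref{acc}) the last display is $O_p(\sqrt{s\log p})$.

Given $\hat\alpha$, the variable $\hat\alpha^\top\xi'$ is centered normal with variance at most $\hat\tau$. Hence $\Xi=O_p(\kappa^2)$. Since $N$ is independent of all other variables, deleting $\Xi$ changes the law of the sample by at most $E\min(1,|\Xi|/\kappa)=o(1)$.

\emph{Step 5: removing the last term.}
Let $\chi$ be a continuously differentiable function on $\R$ with $|\chi|,|\chi'|\le\eta\le1/2$, and put $F(x)=x+\chi(x)$. Let $\varrho\ge0$ have $\varrho,\varrho'\in L^2(\R)$. By a change of variables, the Hellinger distance between the measure $\varrho^2(x)dx$ and its image under $F$ is $\|\varrho-\sqrt{F'}\,\varrho\circ F\|_{L^2(\R)}$. We have $|1-\sqrt{F'}|\le\eta$ and $|\varrho(F(x))-\varrho(x)|^2\le\eta\int_{x-\eta}^{x+\eta}\varrho'^2$. So this distance is at most
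\begin{equation}\label{hell}
\eta\big(\|\varrho\|_{L^2(\R)}+2\|\varrho'\|_{L^2(\R)}\big).
\end{equation}

Condition on $(\hat\alpha,N)$, and write $X_i'=W_i\hat\alpha+X_i''$ with $X_i''\perp\hat\alpha$. Given $X_i''=x''$, the pair $(W_i,Y_i)$ has density
$$\varrho^2(x,y)=\varphi(x)f(y\,|\,x\,\alpha^\top\hat\alpha+\alpha^\top x'').$$
The remaining perturbation adds $\kappa Nm^{-1/2}\psi(x\,\alpha_0^\top\hat\alpha+\alpha_0^\top x'',y)$ to $x$. Apply (\ref{hell}) for each $(x'',y)$ with $\eta=C\kappa|N|/\sqrt m$, then square and integrate. The integral of $(\partial_x\varrho)^2$ is at most $\{1+I(f)\}/2$. On the event $\eta\le1/2$, the squared Hellinger distance for one observation is therefore at most $C\kappa^2N^2/m$.

The observations are conditionally i.i.d. Hence the sample is within $o(1)$ in total variation of $(W_i,Y_i)_{i=1}^m$. Given $\hat\alpha$ with $\hat\alpha^\top\alpha>0$, the latter has exactly the law $Q_{f,\hat\tau}^m$. The lemma follows from (\ref{tauhat}).
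\end{proof}

Part (1) follows from Lemma~\ref{lem-forward} with $\epsilon=1/8$ and (\ref{psi0}).

For part (2), take $\Psi$ from (A3) with a small $\eta$. The pilot size is of larger order than $s\log p$, so Lemma~\ref{lem-forward} gives $\|\alpha_0-\alpha\|_2=o_p(1)$. Weight functions have two bounded derivatives. Hence, for each $\psi\in\Psi$, both the sample mean of (\ref{scorematch}) and $2\gamma-\sigma^2$ equal $J_f(\psi)+o_p(1)$. By (\ref{J}), the selected $\psi$ satisfies $2\gamma-\sigma^2\ge I(f)-2\eta$ with probability tending to one.

On this event, $\gamma$ is bounded away from zero by (\ref{psi0}), and
$$\gamma^2/\sigma^2\ \ge\ 2\gamma-\sigma^2\ \ge\ I(f)-2\eta.$$
Apply Lemma~\ref{lem-forward} conditionally on the pilot samples, with $\epsilon/2$ in place of $\epsilon$. Since $m_n/n\to1$, part (2) follows when $\eta$ is small enough. \qed

\subsection{Proof of Theorem~\ref{th-main}, part (3), and of Corollary~\ref{cor-risk}}

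We use a truncated second moment argument, as \cite{ingster2010} and \cite{reeves2019} did for linear regression. To handle a general response law, we truncate the likelihood ratio of every subset of the hidden coordinates. We control these ratios by the inequality of \cite{beckner1989}: if $F>0$ is locally absolutely continuous, $\int F\varphi=1$ and $0<\lambda\le1$, then
\begin{equation}\label{beck}
\int F^{1+\lambda}\varphi\ \le\ 1+\frac{\lambda(1+\lambda)}2\int F^{\lambda-1}F'^2\,\varphi.
\end{equation}

Put $k=s-1$ and $W=X^{(1)}$. Write $E_0$ for expectation under $\bar Q_{f,\tau}$ and $E_S$ for expectation under $\PP_{f,\alpha_{S,\tau}}$, or under their $n$-fold products. For $A\subset S$ with $|A|=j\ge1$, let $U_A=j^{-1/2}\sum_{l\in A}X^{(l)}$ and
$$F_j(w,u,y)=\frac{E f\big(y\,\big|\,\sqrt{1-\tau}\,w+\sqrt{\tau j/k}\,u+\sqrt{\tau(1-j/k)}\,U\big)}{f_\tau(y|w)}.$$
Put $L_A=\prod_{i=1}^nF_j(W_i,U_{A,i},Y_i)$ and $L_\emptyset=1$. Then $L_S$ is the likelihood ratio of the whole sample. Also, $L_A$ is the conditional $E_0$-expectation of $L_S$ given the responses and the columns in $\{1\}\cup A$. It does not otherwise depend on $S$.

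\emph{Step 1: moments of $L_A$.}
We have $\int F_j(w,u,y)\varphi(u)du=1$ and
$$\partial_u\log F_j=\sqrt{\tau j/k}\ \ell_j,\qquad \ell_j=E_S\{\ell_f(T,Y)\,|\,W,U_A,Y\},$$
where $T=\alpha_{S,\tau}^\top X$. By Jensen's inequality, $E_S\ell_j^2\le I(f)$ and $E_S\ell_j^4\le K$. Applying (\ref{beck}) for fixed $(w,y)$ and integrating gives
$$E_0F_j^{1+\lambda}\le1+\frac{\lambda(1+\lambda)}2\,\frac{\tau j}k\,E_S(F_j^\lambda\ell_j^2).$$

Under $E_S$, the conditional density of $U_A$ given $(W,Y)$ is $F_j\varphi$. A density is bounded by the integral of the absolute value of its derivative. Hence
$$F_j\,\varphi(U_A)\le G:=E_S(|U_A|+|\ell_j|\ |\ W,Y).$$
It follows that $E_SF_j^{1/4}\le(E_SG^{1/2})^{1/2}(\int\varphi^{1/2})^{1/2}\le C$. For $\lambda\le1/8$ we have $x^\lambda\le1+8\lambda x^{1/8}$. The Cauchy--Schwarz inequality then gives $E_S(F_j^\lambda\ell_j^2)\le I(f)+C\lambda$.

Now use $\tau\le(1-\epsilon)\tau_n(f)$ and (\ref{psi0}). For a small fixed $\lambda=\lambda(\epsilon,K)$ and all large $n$,
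\begin{equation}\label{renyi}
E_0L_A^{1+\lambda}\le\exp\Big\{\lambda j\log p\,(1-\epsilon)(1+\lambda)(1+C\lambda)\frac sk\Big\}\le p^{\lambda j(1-2\epsilon/3)}.
\end{equation}

\emph{Step 2: truncation.}
Let $\mathcal E_S$ be the event that $L_A\le p^{(1-\epsilon/3)|A|}$ for all $A\subset S$. Since $E_SL_A^\lambda=E_0L_A^{1+\lambda}$, Markov's inequality, (\ref{renyi}) and (A1) give
$$E_0(L_S1_{\mathcal E_S^c})=E_S1_{\mathcal E_S^c}\le\sum_{j\ge1}\big(s\,p^{-\lambda\epsilon/3}\big)^j=o(1).$$

Let $A=S\cap S'$. Under $E_0$, the variables $L_S$ and $L_{S'}$ are independent given the responses and the columns in $\{1\}\cup A$. Therefore
$$E_0(L_S1_{\mathcal E_S}L_{S'}1_{\mathcal E_{S'}})\le E_0\big(L_A^2\,1\{L_A\le p^{(1-\epsilon/3)|A|}\}\big)\le p^{(1-\epsilon/3)|A|}.$$
For independent uniform $S$ and $S'$, we have $\PP(|S\cap S'|=j)\le(s^2/p)^j$. So the average $\tilde L$ of $L_S1_{\mathcal E_S}$ over $S$ satisfies
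$$E_0\tilde L=1-o(1),\qquad E_0\tilde L^2\le\sum_{j\ge0}(s^2p^{-\epsilon/3})^j=1+o(1).$$
Thus $E_0|\tilde L-1|\to0$. The likelihood ratio of $\bar\PP_{f,\tau}$ differs from $\tilde L$ by $o(1)$ in $L^1$. All bounds are uniform in $f$ and $\tau$, which proves part (3).

For the upper bound in Corollary~\ref{cor-risk}, apply a univariate procedure to $\mathcal D_n^{\rm eff}$ and use part (2). For the lower bound, take any procedure for model (\ref{model}), and apply it to a univariate sample after appending $p-1$ columns of noise. By part (3), its risk at $(f,\tau)$ is within $o(1)$ of the average of its risks at the points $(f,\alpha_{S,\tau})$. \qed

\subsection{Three lemmas on the univariate model}

Throughout this subsection, (A4) and (A5) hold and $\tau\le1/2$. The operator $P_\tau$ maps $\mathcal H(C)$ into some $\mathcal H(C')$, and it multiplies the $k$-th Hermite coefficient of a function by $(1-\tau)^{k/2}$.

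\begin{lemma}\label{lem-test}
Let $\mathcal N$ be any nonempty subset of $\{P_{\tau'}g_\theta:\theta\in\Theta,\tau'\le1/2\}$. Compute (\ref{Tn}) from $m$ observations from $Q_{f,\tau}$, where $cn\le m\le n$. For all sufficiently large fixed $B$, the test errs with probability at most $C/B^2+o(1)$, uniformly over both of the cases
$$P_\tau g_f\in\mathcal N\qquad\text{and}\qquad\dist(P_\tau g_f,\mathcal N)\ge3\sqrt B\,h^\nu.$$
\end{lemma}

\begin{proof}
For $u\in\mathcal H(C)$, Taylor approximation on each cell gives
\begin{equation}\label{approx}
\|u\|^2-\|\Pi u\|_2^2\le C\sum_jN_j^{-2\nu}e^{C|j|-j^2/2}+C\int_{|t|>J_n}e^{C|t|}\varphi(t)dt\le Ch^{2\nu}.
\end{equation}
Let $\zeta_i=Y_i\phi(W_i)-\Pi P_\tau g_f$. These vectors are centered. Let $\Gamma$ be their covariance matrix and $\bar\zeta$ their sample mean. The matrix $E(Y^2\phi\phi^\top)$ dominates $\Gamma$ and is block diagonal. Its blocks for cells in $[j,j+1)$ have norm at most $Ce^{C|j|}$. Hence $\|\Gamma\|_{\rm op}\le n^{o(1)}$ and $\tr\,\Gamma+\tr\,\Gamma^2\le C/h$.

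With $v=\Pi(P_\tau g_f-G)$, the expression minimized in (\ref{Tn}) equals
$$\|v\|_2^2+2v^\top\bar\zeta+U_0,\qquad U_0=\frac1{m(m-1)}\sum_{i\ne j}\zeta_i^\top\zeta_j.$$
We have $EU_0^2\le C/(n^2h)=Ch^{4\nu}$. In the first case $\hat T_n\le U_0$, and Chebyshev's inequality applies.

In the second case we need a bound on $v^\top\bar\zeta$ that is uniform in $G$. Each $G$ has the form $w\mapsto E\mu(a+bw+b'U)$ with $(a,b,b')$ in a fixed cube. As an element of $L^2(\varphi)$, it has bounded derivatives of every order in $(a,b,b')$. Fix an integer $k>3(4\nu+1)$, and take Taylor polynomials of degree $k-1$ on subcubes of side $n^{-1/k}$. Every $G$ is then within $C/n$ of one linear space of dimension $O(n^{3/k})$.

Consequently every $v$ is within $C/n$ of a nonrandom space $\mathcal V$ of dimension $O(n^{3/k})$. Let $\bar\zeta_{\mathcal V}$ be the projection of $\bar\zeta$ on $\mathcal V$. Then $E\|\bar\zeta_{\mathcal V}\|_2^2\le n^{3/k-1+o(1)}=o(h^{2\nu})$ and $E\|\bar\zeta\|_2^2=o(1)$. Uniformly in $G$,
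$$2|v^\top\bar\zeta|\le\tfrac12\|v\|_2^2+2\|\bar\zeta_{\mathcal V}\|_2^2+C\|\bar\zeta\|_2/n=\tfrac12\|v\|_2^2+o_p(h^{2\nu}).$$
By (\ref{approx}), $\hat T_n\ge\frac12(9B-C)h^{2\nu}+U_0-o_p(h^{2\nu})$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem-blur}
For $u\in\mathcal H(C)$ and all $x>0$, we have $\|u\|^2\le e^{2\tau x}\|P_\tau u\|^2+C'x^{-\nu}$.
\end{lemma}

\begin{proof}
Let $u_k$ and $v_k$ be the coefficients of $u$ and $v=u^{(r)}$ in the orthonormal Hermite basis. Then $v_k^2=u_{k+r}^2(k+r)!/k!$. For $x\ge1$, let $T$ and $T'$ be jointly normal, each standard, with correlation $1-1/x$. The H\"older condition gives
$$2\sum_k\{1-(1-1/x)^k\}v_k^2=E\{v(T)-v(T')\}^2\le Cx^{-(\nu-r)}.$$
Hence $\sum_{k\ge x+r}u_k^2\le Cx^{-\nu}$. Since $\|u\|$ is bounded, $\sum_{k>x}u_k^2\le C'x^{-\nu}$ for all $x>0$. For $k\le x$, use $(1-\tau)^{-k}\le e^{2\tau x}$.
\end{proof}

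Let $\mathcal Au=u''-tu'$. Let $\mathcal T_\theta=\mathrm{span}\{g_\theta',tg_\theta'\}$, which is the tangent space of $\mathcal M$ at $g_\theta$. Then $\Delta(\theta)=\dist(\mathcal Ag_\theta,\mathcal T_\theta)$, and $\Delta$ is continuous on $\Theta$.

\begin{lemma}\label{lem-geom}
(a) Uniformly in $\theta\in\Theta$, the expansions $P_\tau g_\theta=g_\theta+\frac\tau2\mathcal Ag_\theta+O(\tau^2)$ and $P_\tau\mathcal Ag_\theta=\mathcal Ag_\theta+O(\tau)$ hold in $L^2(\varphi)$.

(b) As $x\to0$, $\dist(g_\theta+xv,\mathcal M)=|x|\,\dist(v,\mathcal T_\theta)+O(x^2)$, uniformly in $\theta\in\Theta$ and $\|v\|\le C$.

(c) If $\mu$ is not stable, then $\Delta(\theta)>0$ for all $\theta\in\Theta$.

(d) If $\mu$ is stable, $\theta\in\Theta$, and $\tau,\tau'$ are small enough, then $P_{\tau'}g_\theta=P_\tau g_{\theta'}$ for some $\theta'$ in a fixed bounded set.
\end{lemma}

\begin{proof}
(a) The operator $\mathcal A$ multiplies the $k$-th Hermite coefficient by $-k$, and $\|\mathcal A^2g_\theta\|$ is bounded. Expand $(1-\tau)^{k/2}$ in $\tau$.

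(b) The upper bound follows from Taylor's formula in $\theta$. For the lower bound, it suffices to consider $\theta'$ with $\|g_{\theta'}-g_\theta\|=O(|x|)$. Then $\theta'-\theta\to0$. Indeed, along a subsequence, $\theta$ converges and $g_{\theta'}-g_\theta\to0$ almost everywhere, and we can apply $\mu^{-1}$ at two such points. Since $g_\theta'$ and $tg_\theta'$ are linearly independent, it follows that $\theta'-\theta=O(|x|)$. Taylor's formula now gives the lower bound.

(c) If $\Delta(\theta)=0$, then $\log\mu'$ is a polynomial of degree at most two. Its quadratic coefficient is nonpositive by the growth condition in (A5). Integrating $\mu'$ shows that $\mu$ is stable.

(d) Let $q=\sqrt{1-\tau}$. For $\mu_0(t)=t$, $e^t$ and $\Phi(t)$, the operator $P_\tau$ maps $\mu_0(a+bt)$ to a function of the same form, with parameters
$$(a,\,qb),\qquad(a+b^2\tau/2,\,qb),\qquad(a,\,qb)/\sqrt{1+b^2\tau},$$
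respectively. For small $\tau$, each map has a uniformly bounded inverse on any given bounded set.
\end{proof}

\subsection{Proof of Theorem~\ref{th-rate} and Corollary~\ref{cor-uni}}

\emph{Upper bound.}
By Theorem~\ref{th-main}(1), we may assume that the data come from $Q_{f,\tau}$ with $\tau\le C_0\delta_n$. The argument below works for any fixed $C_0$ and any $m\ge cn$. Under $H_0$, we have $P_\tau g_f\in\mathcal N$. By Lemma~\ref{lem-test}, it suffices to show that $H_1(A\rho_n)$ implies $\dist(P_\tau g_f,\mathcal N)\ge Ah^\nu/4$ for large $A$ and $n$.

Let $\rho=A\rho_n$. For $\theta$ in a bounded set, $u=g_f-g_\theta$ belongs to $\mathcal H(C)$ and $\|u\|\ge\rho$. Lemma~\ref{lem-blur} with $C'x^{-\nu}=\rho^2/2$ gives
$$\|P_\tau u\|\ge\rho':=\frac\rho2\exp(-C\delta_n\rho^{-2/\nu}).$$
Since $\rho^{2/\nu}\ge A^{2/\nu}\delta_n/\log\Lambda$, we have $\rho'\ge\frac A2\rho_n\Lambda^{-\eta}$, where $\eta=CA^{-2/\nu}$. If $\eta\le\nu/4$, then $\rho'\ge Ah^\nu/2$, because $\sqrt\Lambda\ge\log\Lambda$. For stable $\mu$, Lemma~\ref{lem-geom}(d) gives $\dist(P_\tau g_f,\mathcal N)\ge\rho'$, as required.

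For other $\mu$, Lemma~\ref{lem-geom}(a) gives $\dist(P_\tau g_f,\mathcal N)\ge\rho'-C\delta_n$. If $\nu\ge2$, then $\delta_n\rho^{-2/\nu}\le\delta_n/\rho\le1/A$, so $\rho'\ge\frac A2e^{-C/A}\delta_n$. If $\nu<2$, then $\Lambda\le n$ gives $\rho'/\delta_n\ge n^{c_0(1-\nu/2)-2\eta}$ for large $n$. In both cases, $\rho'-C\delta_n\ge\rho'/2$ for large $A$ and $n$.

\medskip
\emph{Lower bound of order $\delta_n$.}
Fix $\epsilon'\in(0,1)$. Let $\tau=(1-\epsilon')\tau_n(f_0)$ and $f_1=(f_0)_\tau$. The score of $f_1$ is $\sqrt{1-\tau}\,E\{\ell_{f_0}(T,Y)|W,Y\}$, and $E(WY)=\sqrt{1-\tau}\,E(TY)$. The operator $P_\tau$ inflates the growth bounds in (A4) by a factor of at most $Ee^{K\sqrt\tau|U|}$, which tends to one. Hence $f_1\in\mathcal F_\nu(K)$ for large $n$. By Lemma~\ref{lem-geom}(a) and (b),
\begin{equation}\label{lowdelta}
\dist(g_{f_1},\mathcal M)=\frac\tau2\Delta(\theta_0)+O(\tau^2)=(1-\epsilon')\,\delta_n\frac{\Delta(\theta_0)}{I(f_0)}+o(\delta_n).
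\end{equation}
Now $\PP_{f_1,e_1}=\bar Q_{f_0,\tau}$, while $\bar\PP_{f_0,\tau}$ is a mixture of null laws. By Theorem~\ref{th-main}(3), $\mathcal R_n\to1$ at the separation (\ref{lowdelta}). If $\mu$ is not stable, this separation is of order $\delta_n$, by Lemma~\ref{lem-geom}(c).

\medskip
\emph{Lower bound of order $\rho_n^\circ$.}
We use the random-sign method \citep{ingster2003} with oscillating bumps. Let $\tau=\tau_n(f_0)/4=c_1\delta_n$. For a large constant $B_1$ and a small constant $\eta\in(0,1)$, put
$$\omega=\frac{B_1\sqrt{\log\Lambda}}{h\sqrt\Lambda},\qquad l=h\Lambda^{1/2+\eta}.$$
Since $h^2\Lambda=eh^2+\delta_n$ is polynomially small and $\Lambda\le n$, we can choose $\eta$ so that $l\to0$. Also $\omega l\ge B_1\Lambda^\eta$.

Fix a smooth nonzero function $\chi$ supported in $(0,1)$. For $z\in\R^{\lfloor1/l\rfloor}$, let
$$\chi_z(t)=\sum_jz_j\chi(t/l-j+1),\qquad u_z(t)=\chi_z(t)\cos(\omega t).$$
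Choose a bounded, compactly supported function $d$ with $\int d(y)dy=0$ and $\int y\,d(y)dy=1$. For a sign vector $z$ and a small constant $\iota>0$, define
$$f_z(y|t)=f_0(y|t)+x\,u_z(t)\,d(y),\qquad x=\iota\,\omega^{-\nu}=\iota B_1^{-\nu}\rho_n^\circ.$$

We first check that these are alternatives. We have $g_{f_z}=g_{\theta_0}+xu_z$ and $\|xu_z\|_{C^\nu(\R)}\le C\iota$. Since $\nu>1$, we have $x\omega\to0$. Hence $f_z/f_0\to1$ and $\ell_{f_z}-\ell_{f_0}\to0$ uniformly. Thus $I(f_z)\to I(f_0)$, and $f_z\in\mathcal F_\nu(K)$ for small $\iota$ and large $n$. Integration by parts gives $\|u_z\|^2\ge c-C/B_1$, and $|\int u_zv\varphi|\le C/B_1$ for unit vectors $v\in\mathcal T_{\theta_0}$. For large $B_1$, Lemma~\ref{lem-geom}(b) yields $\dist(g_{f_z},\mathcal M)\ge cx$.

Theorem~\ref{th-main}(3) applies with this $\tau$ to $f_0$ and to every $f_z$. It remains to compare $Q_{f_0,\tau}^n$ with the average of $Q_{f_z,\tau}^n$ over $z$. Let $\tilde Q_z$ be the law with density
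$$\varphi(w)\big[(f_0)_\tau(y|w)+x\,P_\tau u_z(w)\,1\{|w|\le2\}\,d(y)\big].$$
Then $\TV(\tilde Q_z,Q_{f_z,\tau})\le C\,\PP(0\le T\le1,|W|>2)\le Ce^{-1/(2\tau)}=o(1/n)$, so we may work with $\tilde Q_z$.

The likelihood ratios of $\tilde Q_z$ and $\tilde Q_{z'}$ with respect to $Q_{f_0,\tau}$ have inner product $1+z^\top\Gamma z'$, for a positive semidefinite matrix $\Gamma$. The density $(f_0)_\tau(y|w)$ is bounded below for $|w|\le2$ and $y$ in the support of $d$. Hence $z^\top\Gamma z\le Cx^2\|P_\tau u_z\|^2_{L^2(\R)}$ for all real vectors $z$.

Apply Plancherel's identity to $\chi_z(t)e^{i\omega t}$, and separate the frequencies within $\omega/2$ of $\omega$ from the rest. For every integer $k\ge1$,
$$\|P_\tau u_z\|_{L^2(\R)}\le Ce^{-\tau\omega^2/8}\|\chi_z\|_{L^2(\R)}+C(2/\omega)^k\|\chi_z^{(k)}\|_{L^2(\R)}
\le C_k\sqrt l\,\|z\|_2\big(e^{-\tau\omega^2/8}+\Lambda^{-\eta k}\big).$$
Here $\tau\omega^2=c_1B_1^2(1-e/\Lambda)\log\Lambda$. For large $B_1$ and $k$, the last factor is at most $C\Lambda^{-\nu-1}$; this is trivial when $\Lambda<2e$. Since $\Gamma$ has at most $1/l$ rows and $n^2h^{4\nu+1}=1$,
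$$n^2\tr\,\Gamma^2\le Cn^2x^4l\,\Lambda^{-4\nu-4}\le C\iota^4\Lambda^{2\nu+1/2+\eta-4\nu-4}\le C\iota^4.$$

Let $z$ and $z'$ be independent uniform sign vectors. The moment generating function of a random sign is dominated by that of a standard normal variable. So, for small $\iota$,
$$E(1+z^\top\Gamma z')^n\le Ee^{nz^\top\Gamma z'}\le\det(I-n^2\Gamma^2)^{-1/2}\le1+C\iota^4.$$
The chi-squared divergence of the mixture is thus at most $C\iota^4$, and $\mathcal R_n(c\iota\rho_n^\circ)\ge1-C\iota^2-o(1)$. Together with the previous bound, this proves Theorem~\ref{th-rate}.

Finally, $\rho_n^\circ=O(h^\nu)$ if and only if $\delta_n=O(h^2)$. For a link that is not stable, the univariate rate also requires $\delta_n=O(h^\nu)$. This gives Corollary~\ref{cor-uni}. \qed

\subsection{Proof of Theorem~\ref{th-sharp}}

The lower bound is (\ref{lowdelta}), applied with $\epsilon'=\epsilon/2$ and $f_0=f_\theta$, where $\theta$ nearly attains the supremum in $\rho_n^*$. That argument did not use the condition $\delta_n\le n^{-c_0}$.

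For the upper bound, we first verify (A3). For a binary response, $\ell_f(t,y)=\pm g_f'(t)/f(y|t)$, where we take $dy$ to be counting measure. Clipping the score at $\pm B_2$ changes it by at most $K/B_2^2$ in mean square. Outside an event of probability at most $2\eta+\PP(|T|>x)$, we have $|T|\le x$ and $f(Y|T)\ge\eta$. There the clipped score agrees with the clipped version of $\pm g_f'/\max(f,\eta)$. These functions are bounded and equicontinuous on $[-x,x]\times\{0,1\}$. By the Arzel\`a--Ascoli theorem, they have finite uniform nets of any accuracy, consisting of weight functions bounded by $B_2+1$. Choosing $B_2$ first, and then $\eta$ and $x$, gives (A3).

By (\ref{J}), it follows that $I(f)=\sup_\psi J_f(\psi)$. For a binary response, each $J_f(\psi)$ is continuous in $g_f\in L^2(\varphi)$. Hence
\begin{equation}\label{lsc}
\|g_{f_n}-g_\theta\|\to0\quad\Longrightarrow\quad\liminf I(f_n)\ge I(f_\theta).
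\end{equation}

Apply (\ref{Tn}) to $\mathcal D_n^{\rm eff}$, constructed for $\epsilon/2$, with
$$\mathcal N=\{P_{\tau'}g_\theta:\theta\in\Theta,\ \tau'\le(1+\epsilon/2)\tau_n(f_\theta)\}.$$
Recall that $\delta_n/h^\nu\to\infty$. By Theorem~\ref{th-main}(2) and Lemma~\ref{lem-test}, it suffices to prove that $\dist(P_\tau g_f,\mathcal N)\ge c\delta_n$ for large $n$, uniformly over the alternatives $f$ and $\tau\le(1+\epsilon/2)\tau_n(f)$.

Suppose not. Along a subsequence, there are then alternatives $f_n$, parameters $\theta_n\to\theta$ and admissible $\tau,\tau'$ with $\|P_\tau g_{f_n}-P_{\tau'}g_{\theta_n}\|=o(\delta_n)$. Put
$$v=g_{f_n}-g_{\theta_n}-\tfrac12(\tau'-\tau)\mathcal Ag_{\theta_n}\in\mathcal H(C).$$
By Lemma~\ref{lem-geom}(a), $\|P_\tau v\|=o(\delta_n)$. For each fixed $A$, Lemma~\ref{lem-blur} with $x=A/\delta_n$ gives $\|v\|^2\le o(\delta_n^2)+C(\delta_n/A)^\nu$. Since $\nu\ge2$ and $A$ is arbitrary, $\|v\|=o(\delta_n)$.

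In particular, $g_{f_n}\to g_\theta$. Applying (\ref{lsc}) to $f_n$ and to $f_{\theta_n}$ gives
$$|\tau-\tau'|\le\max(\tau,\tau')\le\{1+\epsilon/2+o(1)\}\frac{2\delta_n}{I(f_\theta)}.$$
By Lemma~\ref{lem-geom}(b),
$$\dist(g_{f_n},\mathcal M)\le\tfrac12|\tau-\tau'|\Delta(\theta_n)+o(\delta_n)\le\{1+\epsilon/2+o(1)\}\rho_n^*.$$
This contradicts $\dist(g_{f_n},\mathcal M)\ge(1+\epsilon)\rho_n^*$. \qed

\subsection{Proof of Theorem~\ref{th-sigma}}

The lower bound follows from the case $\Sigma=I_p$. For the upper bound, fix $\iota\in(0,1/3)$ and let $n_1=\lfloor n/3\rfloor$.

Put $T=\alpha^\top X$, $\beta=E(TY)\alpha$ and $\varepsilon=Y-\beta^\top X$. Then $E(T\varepsilon)=0$ and $E\varepsilon^2\le K$, and (A4) gives $E(T^2\varepsilon^2)\le C$. Write $X=\Sigma\alpha\,T+X^\perp$. The vector $X^\perp$ is centered Gaussian and independent of $(T,\varepsilon)$, with coordinate variances at most $K$. The entries of $\Sigma\alpha$ are at most $\sqrt K$ in absolute value. Markov's inequality for $\sum_i\varepsilon_i^2$, Chebyshev's inequality for $\sum_iT_i\varepsilon_i$ and a conditional Gaussian union bound give
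$$\|n_1^{-1}\bX^\top\varepsilon\|_\infty\le\lambda/2,\qquad\lambda=C_\iota\sqrt{\log p/n},$$
with probability at least $1-\iota-o(1)$.

Let $\hat\beta$ minimize $(2n_1)^{-1}\sum_i(Y_i-b^\top X_i)^2+\lambda\|b\|_1$ over $b$, and put $v=\hat\beta-\beta$. On the above event, the basic inequality for the Lasso gives
$$\|v\|_1\le4\sqrt s\,\|v\|_2,\qquad \|\bX v\|_2^2/n_1\le3\lambda\sqrt s\,\|v\|_2.$$
By Theorem~1 of \cite{raskutti2010}, with probability at least $1-Ce^{-cn}$, all $b\in\R^p$ satisfy
$$\|\bX b\|_2/\sqrt{n_1}\ge\tfrac14\|\Sigma^{1/2}b\|_2-9\big(\max_j\Sigma_{jj}\,\log p/n_1\big)^{1/2}\|b\|_1.$$
Since $\delta_n\to0$, we obtain $\|v\|_2^2\le C\lambda^2s$. Let $v_0=\hat\beta^\top\Sigma\hat\beta$ and $W=\hat\beta^\top X/\sqrt{v_0}$. Because $E(TY)\ge1/K$, a new pair $(W,Y)$ has law $Q_{f,\tau}$ given $\hat\beta$, with $\tau\le C_0\delta_n$ for some $C_0=C_0(\iota,K)$.

It remains to account for the estimated scale. We have $\hat W=e^xW$ with $x=\frac12\log(v_0/\hat v)$. Since $n_1\hat v/v_0$ is chi-squared with $n_1$ degrees of freedom, $E|x|\le C/\sqrt n$. Rescaling $W$ acts on root densities as a unitary group, whose generator is $\frac12+w\partial_w$ up to sign. So the Hellinger distance between the laws of $(e^xW,Y)$ and $(W,Y)$ is at most
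$$\frac{|x|}2\Big[E\{1-W^2+W\ell_{f_\tau}(W,Y)\}^2\Big]^{1/2}\le C|x|,$$
where $C$ depends only on $K$. For $m=\lfloor\iota n\rfloor$ observations, the cost in total variation is at most $C\sqrt\iota$.

The upper-bound argument for Theorem~\ref{th-rate} now gives $\lim_{A\to\infty}\limsup_n\mathcal R_n(A\rho_n)\le C\sqrt\iota$. Let $\iota\to0$. \qed

\end{document}
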